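\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Proving the convergence of Leonov's scheme for ill-conditioned
linear systems by a direct discrepancy estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
We study A.S.~Leonov's scheme for systems of linear algebraic equations (SLAEs)
whose nonzero matrix is known exactly and whose right-hand side is known to within
$\delta$. Its convergence to the normal pseudosolution is derived from the
Pythagorean theorem and the triangle inequality, by an argument familiar from the
residual method. Neither perturbation theory for pseudoinverse matrices nor
convergence of the regularization parameter is needed. The proof bounds the error
by $2\delta/\rho_r$, where $\rho_r$ is the least positive singular value, and the
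constant $2$ is sharp. Short proofs are also given for the accompanying theorems on
the parameter and on the condition number, with corrections in certain degenerate
cases.
\end{quote}

\section{Introduction}
An ill-conditioned SLAE with a noisy right-hand side is usually solved by damping
the contribution of the small singular values of its matrix. Tikhonov
regularization and the truncated singular value decomposition (TSVD) both work in
this way (see \cite{tikh,moroz,engl}).

Starting from his minimal pseudoinverse matrix method \cite{leo87}, A.S.~Leonov
\cite{leo24} proposed a scheme in which each positive singular value is either
enlarged or set to zero, the size of the change being governed by the discrepancy.
The main result justifying the scheme, Theorem~2 of \cite{leo24}, says that its
output tends to the normal pseudosolution as the noise level tends to zero. The
proof given there, the only one known to us, passes through the convergence of the
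parameter, of the modified matrices, of their ranks and of their pseudoinverses.

The point of the present note is that \emph{all four steps can be omitted}. The
output lies in the orthogonal complement of the kernel, and on that subspace the
discrepancy controls the error. This proves the theorem in a few lines, with no
added hypothesis and with a sharp error bound. The idea is classical and is
credited in Sect.~2. Our contribution is to show that it replaces the whole
convergence argument of \cite{leo24}.

We also reprove Theorems~1 and~3 of \cite{leo24}, on the parameter and on the
condition number. These two statements need corrections. Their asymptotic
assertions require a nonzero normal pseudosolution, a condition number equal to $1$
cannot be lowered, and the first-order coefficient changes when an extreme singular
value is multiple.

Sect.~2 fixes the notation and recalls the earlier arguments. Sect.~3 contains the
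only lemma. The scheme is stated and justified in Sect.~4, where the theorems are
numbered as in \cite{leo24}. Sect.~5 treats its principal implementation, and
Sect.~6 gives examples showing that the bound is sharp and the corrections are
needed. All comparisons refer to the arXiv text of \cite{leo24}.

\section{On some known proofs of convergence}
Let $A\ne0$ be a real $m\times n$ matrix of rank $r$, with singular value
decomposition and pseudoinverse
\[
A=\sum_{k=1}^r\rho_kU_kV_k^T,\qquad A^+=\sum_{k=1}^r\rho_k^{-1}V_kU_k^T,
\qquad \rho_1\ge\dots\ge\rho_r>0 .
\]
Here $\{U_k\}\subset\mathbb R^m$ and $\{V_k\}\subset\mathbb R^n$ are orthonormal
systems, and all norms are Euclidean. The condition number $\nu$ of a nonzero
matrix is the ratio of its largest singular value to its least positive one, so
that $\nu(A)=\rho_1/\rho_r$.

The system $Az=\bar u$ may be inconsistent. Its normal pseudosolution
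$\bar z=A^+\bar u$ is to be approximated from $A$, a number $\delta>0$ and a vector
$u_\delta$ with $\|u_\delta-\bar u\|\le\delta$. We write
\[
L=\mathrm{span}\{V_1,\dots,V_r\},\qquad P=AA^+,\qquad
\mu_\delta=\|u_\delta-Pu_\delta\| .
\]
The displayed decompositions show that $P$ is the orthogonal projector onto the
range of $A$ and that
\begin{equation}\label{basic}
\bar z\in L,\qquad A\bar z=P\bar u,\qquad \|Aw\|\ge\rho_r\|w\|\quad(w\in L).
\end{equation}

In \cite{leo24} the approximation is $z_\delta=\tilde A_{h(\delta)}^+u_\delta$,
where $\tilde A_h$ is a modification of $A$ depending on a parameter $h$. A
subsequence argument gives $h(\delta)\to0$, and hence $\tilde A_{h(\delta)}\to A$.
A perturbation inequality for singular values, combined with
$\|\tilde A_h^+\|\le\|A^+\|$, shows that the ranks eventually coincide. The estimate
\[
\|A^+-B^+\|\le\|A-B\|\,\|A^+\|^2\bigl(1-\|A-B\|\,\|A^+\|\bigr)^{-3}
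\]
for nearby matrices of equal rank, quoted from \cite{leo87}, then yields
$\tilde A_{h(\delta)}^+\to A^+$ and $z_\delta\to\bar z$.

We follow instead the reasoning customary for the residual method of V.K.~Ivanov
\cite{ivanov} and the discrepancy principle of V.A.~Morozov \cite{moroz} (see also
\cite{ghs}). If two elements fit the data to within $\delta$, their images differ
by at most $2\delta$, and one applies a stability estimate on a set containing
both. For discrepancy rules adapted to inconsistent equations see \cite{kmy}. For
equations with closed range, and for error bounds of the same order as the data
error, see \cite{gm,leo14}. No result of the cited works is assumed below.

\section{An auxiliary statement}
The following lemma is the form of this standard argument that we need.

\begin{lemma}\label{lem}
If $z\in L$ and $\|Az-u_\delta\|^2\le\delta^2+\mu_\delta^2$, then
$\|z-\bar z\|\le2\delta/\rho_r$.
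\end{lemma}
Proof. The vector $Az-Pu_\delta$ lies in the range of $A$, to which
$u_\delta-Pu_\delta$ is orthogonal. Hence
$\|Az-Pu_\delta\|^2=\|Az-u_\delta\|^2-\mu_\delta^2\le\delta^2$. By \eqref{basic},
\[
\rho_r\|z-\bar z\|\le\|Az-P\bar u\|
\le\|Az-Pu_\delta\|+\|P(u_\delta-\bar u)\|\le2\delta.\qquad\square
\]

\section{Statement of the scheme and its justification}
Put $\theta(x)=1/x$ for $x>0$ and $\theta(0)=0$. The scheme is determined by
functions $x_1,\dots,x_r$ on a segment $[0,H]$, subject to the following
\textbf{assumptions}.

A) For $0<h\le H$, either $x_k(h)>1$ or $x_k(h)=0$.

B) $x_k(+0)=x_k(0)=1$ and $x_k(H)=0$.

C) $x_k$ is left continuous on $(0,H]$.

D) $t_k(h):=\theta(x_k(h))$ is non-increasing on $[0,H]$.

\noindent In \cite{leo24} condition A) is printed as $1<x_k(h)\le c_k$. It must be
read as a condition on the nonzero values, since zero values occur both in B) and
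in the main example of that paper. We do not need the constants $c_k$.

\medskip
The \textbf{scheme} has three steps.

1) Form the matrices
\begin{equation}\label{Ah}
\tilde A_h=\sum_{k=1}^r\rho_kx_k(h)U_kV_k^T,\qquad\text{for which}\qquad
\tilde A_h^+=\sum_{k=1}^r\frac{t_k(h)}{\rho_k}V_kU_k^T .
\end{equation}

2) Put $\beta_\delta(h)=\|A\tilde A_h^+u_\delta-u_\delta\|$. Take as $h(\delta)$
any generalized solution of the equation $\beta_\delta^2(h)=\delta^2+\mu_\delta^2$,
that is, any $h\in(0,H]$ with
\begin{equation}\label{gen}
\beta_\delta^2(h-0)\le\delta^2+\mu_\delta^2\le\beta_\delta^2(h+0).
\end{equation}
A right limit at $H$ means the value at $H$.

3) Set $z_\delta=\tilde A_{h(\delta)}^+u_\delta$.

\noindent To have the scheme defined for all data, we set $z_\delta=0$ if
\eqref{gen} has no solution.

\begin{theorem}\label{thm1}
Under assumptions A)--D):

1) $\beta_\delta$ is non-decreasing on $[0,H]$ and left continuous on $(0,H]$;

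2) $\beta_\delta(+0)=\beta_\delta(0)=\mu_\delta$ and $\beta_\delta(H)=\|u_\delta\|$;

3) a generalized solution exists if and only if $\|Pu_\delta\|\ge\delta$, and in
particular whenever $2\delta\le\|A\bar z\|$;

4) if $\bar z\ne0$, then $h(\delta)$ exists for all small $\delta$ and
$h(\delta)\to0$ as $\delta\to0$.
\end{theorem}

\begin{remark}\label{rem1}
In \cite{leo24}, items 3) and 4) are asserted under the conditions $\bar u\ne0$ and
$\|u_\delta\|>\mu_\delta$. Example~\ref{ex2} shows that these do not suffice and
that $\bar z\ne0$ is necessary in 4). For a consistent system with $\bar u\ne0$ it
holds automatically. In item 2) we have written the endpoint $H$ where
\cite{leo24} prints the norm of the matrix.
\end{remark}
Proof. Let $v_k=U_k^Tu_\delta$. By \eqref{Ah},
\begin{equation}\label{beta}
\beta_\delta^2(h)-\mu_\delta^2=\sum_{k=1}^r(1-t_k(h))^2v_k^2,\qquad
\sum_{k=1}^rv_k^2=\|Pu_\delta\|^2 .
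\end{equation}
The function $\theta$ is continuous on the set $\{0\}\cup[1,\infty)$, where the
$x_k$ take their values. Thus each $t_k$ is left continuous, and it decreases
(weakly) from $t_k(0)=t_k(+0)=1$ to $t_k(H)=0$. This gives 1) and 2).

By 1) and 2), the inequality $\beta_\delta^2(h)\le\delta^2+\mu_\delta^2$ defines a
segment $[0,h_*]$ with $h_*>0$. The maximum of $\beta_\delta^2$ is
$\beta_\delta^2(H)=\|Pu_\delta\|^2+\mu_\delta^2$. So $h_*$ satisfies \eqref{gen} if
$\|Pu_\delta\|\ge\delta$, and no point does otherwise. Since
$\|Pu_\delta\|\ge\|A\bar z\|-\delta$, item 3) follows.

Let $\bar z\ne0$, so that $A\bar z\ne0$ by \eqref{basic}. Fix
$\varepsilon\in(0,H)$. By A), $\gamma=\min_k(1-t_k(\varepsilon))$ is positive. If
$h(\delta)>\varepsilon$, then monotonicity, \eqref{gen} and \eqref{beta} give
\[
\delta\ge\bigl(\beta_\delta^2(\varepsilon)-\mu_\delta^2\bigr)^{1/2}
\ge\gamma\|Pu_\delta\|\ge\gamma(\|A\bar z\|-\delta).
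\]
This is impossible for small $\delta$, which proves 4). $\square$

\medskip
We come to the main theorem. For a generalized solution, its proof takes from
Theorem~\ref{thm1} only the left continuity of $\beta_\delta$.

\begin{theorem}\label{thm2}
Under assumptions A)--D), for every $\bar u$, every $\delta>0$ and every $u_\delta$
with $\|u_\delta-\bar u\|\le\delta$,
\begin{equation}\label{main}
\|z_\delta-\bar z\|\le\frac{2\delta}{\rho_r}.
\end{equation}
In particular, $z_\delta\to\bar z$ as $\delta\to0$.
\end{theorem}
Proof. By \eqref{Ah}, $z_\delta\in L$. By left continuity and \eqref{gen},
\[
\|Az_\delta-u_\delta\|^2=\beta_\delta^2(h(\delta))
=\beta_\delta^2(h(\delta)-0)\le\delta^2+\mu_\delta^2 ,
\]
so Lemma~\ref{lem} applies. If \eqref{gen} has no solution, the lemma applies to
$z_\delta=0$, because then
$\|u_\delta\|^2=\|Pu_\delta\|^2+\mu_\delta^2<\delta^2+\mu_\delta^2$ by item 3) of
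Theorem~\ref{thm1}. $\square$

\medskip
The convergence $h(\delta)\to0$ is needed only for statements about the matrices
themselves. For $\bar z\ne0$, the relations $\tilde A_{h(\delta)}\to A$ and
$\tilde A_{h(\delta)}^+\to A^+$ can be read off from \eqref{Ah}, and so can the
behavior of the condition number.

\begin{theorem}\label{thm3}
Assume A)--D) and $\bar z\ne0$. Let $x_k(h)=1+a_kh+o(h)$ as $h\to+0$, where
$a_1<\dots<a_r$. Let $p$ be the last index with $\rho_p=\rho_1$, and $q$ the first
index with $\rho_q=\rho_r$. Then $\tilde A_{h(\delta)}$ has rank $r$ for small
$\delta$, and
\begin{equation}\label{cond}
\nu(\tilde A_{h(\delta)})=\nu(A)\bigl(1-(a_q-a_p)h(\delta)+o(h(\delta))\bigr),
\qquad\delta\to0 .
\end{equation}
If $\nu(A)>1$, then $\nu(\tilde A_{h(\delta)})<\nu(A)$ for all small $\delta$.
\end{theorem}
Proof. For small $h>0$ we have $0<x_1(h)<\dots<x_r(h)$, and $\rho_j>\rho_k$ implies
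$\rho_jx_j(h)>\rho_kx_k(h)$. Hence all $r$ numbers $\rho_kx_k(h)$ are positive, the
largest has index $p$, and the least has index $q$. Therefore
\[
\nu(\tilde A_h)=\nu(A)\,\frac{x_p(h)}{x_q(h)}
=\nu(A)\bigl(1-(a_q-a_p)h+o(h)\bigr).
\]
Substitute $h=h(\delta)\to+0$. If $\nu(A)>1$, then $p<q$ and $a_q-a_p>0$.
$\square$

\medskip
When $\rho_1$ and $\rho_r$ are simple, $p=1$ and $q=r$, and \eqref{cond} is the
relation $\nu(\tilde A_{h(\delta)})\sim\nu(A)(1-(a_r-a_1)h(\delta))$ of
\cite{leo24} with a remainder term. If $\sim$ means only that the ratio of the two
sides tends to $1$, that relation follows from \eqref{cond} for any
multiplicities. The restriction $\nu(A)>1$ is unavoidable, since no condition
number is less than $1$.

\section{The method based on minimal pseudoinverse matrices}
The principal implementation of the scheme in \cite{leo24} is called the
\textbf{MPMI method}. The function $\varphi(x)=x^4-x^3$ maps $[1,\frac32]$
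increasingly onto $[0,\frac{27}{16}]$. With $h_k=\frac{27}{16}\rho_k^4$ and
$H>h_1$, the method takes
\[
x_k(h)=\varphi^{-1}(h\rho_k^{-4})\quad(0\le h\le h_k),\qquad
x_k(h)=0\quad(h_k<h\le H).
\]
Since $\varphi^{-1}$ is continuous and strictly increasing, A)--D) hold, and so
does the bound \eqref{main}. Since $\varphi'(1)=1$, we have $a_k=\rho_k^{-4}$. Thus
Theorem~\ref{thm3} applies if $\bar z\ne0$ and the $\rho_k$ are distinct. For this
method, however, the decrease of the condition number can be seen without
asymptotics and for any multiplicities.

\begin{theorem}\label{thm4}
In the MPMI method, let $0<h\le h_1$ and let $s$ be the rank of $\tilde A_h$. Then
\[
\frac23\,\frac{\rho_1}{\rho_s}<\nu(\tilde A_h)\le\frac{\rho_1}{\rho_s}.
\]
If $\nu(A)>1$, then $\nu(\tilde A_h)<\nu(A)$.
\end{theorem}
Proof. The nonzero factors $x_k=x_k(h)$ are the first $s$. They satisfy
$1<x_1\le\dots\le x_s\le\frac32$, with $x_1<x_s$ if $\rho_1>\rho_s$. In terms of
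$\sigma_k=\rho_kx_k$, the equation $\varphi(x_k)=h\rho_k^{-4}$ reads
$\rho_k=\sigma_k-h\sigma_k^{-3}$. Its right-hand side increases with $\sigma_k>0$,
so $\sigma_1\ge\dots\ge\sigma_s$ and
\[
\nu(\tilde A_h)=\frac{\rho_1}{\rho_s}\cdot\frac{x_1}{x_s}.
\]
This gives the two bounds. If $\rho_1>\rho_s$, then
$\nu(\tilde A_h)<\rho_1/\rho_s\le\nu(A)$. Otherwise $\nu(\tilde A_h)=1$. $\square$

\medskip
The theorem covers $h=h(\delta)$ whenever $\|Pu_\delta\|>\delta$, because
\eqref{gen} and \eqref{beta} then exclude $h(\delta)>h_1$. The ratio
$\rho_1/\rho_s$ is the condition number of the TSVD matrix of rank $s$. So the MPMI
matrix is conditioned at least as well as the TSVD matrix of the same rank, and it
gains a factor of less than $\frac32$.

\section{Model examples}
\begin{example}\label{ex1}
Equality in \eqref{main}.
\end{example}
Take any $A\ne0$, any functions satisfying A)--D), and $\bar u=U_r$, so that
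$\bar z=V_r/\rho_r$. For $h\in(0,H]$ put
\[
t=t_r(h)<1,\qquad\delta=\frac{1-t}{2-t},\qquad u_\delta=(1-\delta)U_r .
\]
Then $\mu_\delta=0$ and $\beta_\delta(h)=(1-t)(1-\delta)=\delta$, so we may take
$h(\delta)=h$. This gives $z_\delta=t(1-\delta)\bar z=(1-2\delta)\bar z$, and the
error equals $2\delta/\rho_r$. Letting $h\to+0$ produces arbitrarily small $\delta$.

\begin{example}\label{ex2}
A zero normal pseudosolution.
\end{example}
If $\bar z=0$, then $P\bar u=0$ and $\|Pu_\delta\|\le\delta$. By \eqref{beta}, the
right inequality in \eqref{gen} then forces $t_k(h+0)=0$ for some $k$. Since
$t_k(+0)=1$, generalized solutions, when they exist, stay away from zero.

This can happen under the hypotheses of \cite{leo24}. Apply the MPMI method to
\[
A=\mathrm{diag}(2,1,0),\qquad\bar u=(0,0,1)^T,\qquad
u_\delta=(0,c\delta,1)^T,\quad0<c\le1 .
\]
Here $\|u_\delta\|>\mu_\delta=1$ and
$\beta_\delta^2(h)-\mu_\delta^2=(1-t_2(h))^2c^2\delta^2$. For $c<1$ there is no
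generalized solution. For $c=1$ the solutions fill $[\frac{27}{16},H]$ for every
$\delta$. At $h(\delta)=\frac{27}{16}$ the rank is $2$ and
$1-(a_2-a_1)h(\delta)<0$, so the asymptotic formula for the condition number fails
too. Theorem~\ref{thm2} holds in all these cases, which an argument based on
$h(\delta)\to0$ cannot reach.

\begin{example}\label{ex3}
A multiple extreme singular value.
\end{example}
Let $A=\mathrm{diag}(2,2,1)$ and $H=2$. Put $x_k(h)=1+kh$ on $[0,1]$ and $x_k(h)=0$
on $(1,2]$. For small $h$,
\[
\nu(\tilde A_h)=\frac{2(1+2h)}{1+3h}=\nu(A)(1-h+o(h)).
\]
The first-order coefficient is $a_3-a_2=1$, as in \eqref{cond}, whereas $a_3-a_1=2$.

\medskip
We note finally that \eqref{main} is a worst-case bound, informative only when
$\delta$ is small compared with $\rho_r\|\bar z\|$. Like the convergence theorem
that it sharpens, it does not account for the accuracy reported in \cite{leo24} at
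large noise levels.

\begin{thebibliography}{99}

\bibitem{tikh} Tikhonov A.N. and Arsenin V.Y. Solutions of Ill-Posed Problems,
Wiley, New York, 1977.

\bibitem{moroz} Morozov V.A. Methods for Solving Incorrectly Posed Problems,
Springer-Verlag, New York, 1984.

\bibitem{engl} Engl H.W., Hanke M. and Neubauer A. Regularization of Inverse
Problems, Kluwer, Dordrecht, 1996.

\bibitem{leo87} Leonov A.S. The minimal pseudo-inverse matrix method,
U.S.S.R. Comput. Math. Math. Phys., V.27, No.4, 107--117 (1987).

\bibitem{leo24} Leonov A.S. Solving ill-conditioned linear algebraic systems using
methods that improve conditioning, arXiv:2405.04399 (2024). Journal version:
Methods for solving ill-conditioned systems of linear algebraic equations that
improve the conditionality, Izv. Vyssh. Uchebn. Zaved. Mat., No.8, 34--44 (2024).

\bibitem{ivanov} Ivanov V.K. The approximate solution of operator equations of the
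first kind, U.S.S.R. Comput. Math. Math. Phys., V.6, No.6, 197--205 (1966).

\bibitem{ghs} Grasmair M., Haltmeier M. and Scherzer O. The residual method for
regularizing ill-posed problems, arXiv:0905.1187.

\bibitem{kmy} Kochikov I.V., Matvienko A.N. and Yagola A.G. The generalized
residual principle for the solution of inconsistent equations,
U.S.S.R. Comput. Math. Math. Phys., V.24, No.4, 78--80 (1984).

\bibitem{gm} Gilyazov S.F. and Morozov V.A. Optimal regularization of ill-posed
normally solvable operator equations, U.S.S.R. Comput. Math. Math. Phys., V.24,
No.6, 89--92 (1984).

\bibitem{leo14} Leonov A.S. For which inverse problems can an a priori accuracy
estimate of an approximate solution have the order of the data error,
Sib. Zh. Vychisl. Mat., V.17, No.4, 339--348 (2014) (in Russian).

\end{thebibliography}
\end{document}
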